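# A short proof of the curvature integral bound for following the central path by linear extrapolation

Claude

*Autonomous unpublished manuscript*

Sonnevend, Stoer and Zhao bounded the number of steps of a predictor–corrector method for linear programming by a curvature integral along the central path plus a logarithmic term. A short proof of this theorem is given. It applies to every linear program with strictly feasible primal and dual points and to every neighbourhood radius $0<\alpha_0<1$, and the constants are explicit. The proof rests on one observation: if $\kappa$ is the weighted curvature, then $(\kappa^2+\frac14)^{-1/2}$ is a 1-Lipschitz function of the logarithm of the path parameter.

As complements, we obtain a lower bound without logarithmic term when recentering is exact, and the upper bound when recentering only reaches a smaller neighbourhood of the path.

## 1. Introduction

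We consider the linear programs

$$(\mathscr P)\quad \min\{c^{\mathrm T}x \mid A^{\mathrm T}x+s=b,\ s\ge0\},\qquad (\mathscr D)\quad \min\{b^{\mathrm T}\mu\mid c+A\mu=0,\ \mu\ge0\},$$

where $A$ is an $n\times m$ matrix of rank $n$. We assume that there are feasible points with $s>0$ and $\mu>0$. This holds throughout the class $\mathscr K_0$ of Sonnevend, Stoer and Zhao [8], whose notation we keep. Thus $u\circ v$ is the componentwise product, powers of vectors are taken componentwise, $e=(1,\dots,1)^{\mathrm T}$, and $\|\cdot\|$ is the Euclidean norm.

The only outside fact needed is the existence of centers (see [1]). For each $w>0$ in $\mathbb R^m$, the system

$$A^{\mathrm T}x+s=b,\qquad c+A\mu=0,\qquad s\circ\mu=w,\qquad s,\mu>0 \tag{1.1}$$

has exactly one solution, and this solution depends smoothly on $w$. The choice $w=re$, $r>0$, gives the *central path* $(x(r),s(r),\mu(r))$. Dots denote derivatives with respect to $r$. Put

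$$\sigma:=r\,s^{-1}\circ\dot s,\qquad \tau:=r\,\mu^{-1}\circ\dot\mu,\qquad \varphi:=\sigma\circ\tau,\qquad \kappa:=\|\varphi\|^{1/2},\qquad f:=\kappa/r .$$

Theorem 1 of [8] concerns the number $N(R,\delta)$ of steps which the linear extrapolation method, recalled in Section 2, needs to pass from $r=R$ to $r\le\delta$. It states that

$$N(R,\delta)\le c_1\int_\delta^R f(r)\,\mathrm dr+c_2\log(R/\delta) \tag{1.2}$$

with constants independent of the program. Since $N\ge1$, one must either round the right side up or assume $\log(R/\delta)\ge\gamma_0>0$, as in [8, (3.3)]. We prove (1.2), rounded up, with

$$c_1=\frac1{\log(1+\sqrt{\alpha_0})},\qquad c_2=\frac{c_1}2,$$

where $\alpha_0\in(0,1)$ is the radius of the neighbourhood used by the method.

The proof of (1.2) is not contained in [8]. It was given by Zhao and Stoer [10], and [8] describes it as quite complicated. According to that description, one estimates the relative variation of $f$ over a step for a suitable universal $\alpha_0$, and treats the points of small curvature separately. Zhao and Zhu [11] proved upper and lower bounds for linear complementarity problems, and Zhao [9] studied the relation between steps and curvature further. Monteiro and Tsuchiya [3] related the integral to the Mizuno–Todd–Ye method [2] and bounded it by a condition number of $A$. Ohara and Tsuchiya [5] developed a differential geometric version for conic programs. Our comparison with these papers relies on the account in [8] and on summaries, not on their full texts, and we claim no priority for the complements in Section 4.

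The simplification comes from working with

$$G:=\sqrt{\tfrac14+\kappa^2} \tag{1.3}$$

in place of $\kappa$. The term $\frac14$ is dictated by the identity $(\tau-\sigma)^2=e-4\varphi$. With this term, $G$ satisfies the scalar inequality $|\mathrm dG/\mathrm d\log r|\le G^2$ along the whole path. Moreover, every step has logarithmic length at least $\sqrt{\alpha_0}/G$. One integration then gives (1.2). No smallness condition on $\alpha_0$, distinction between small and large curvature, or projection matrix is needed.

Three ingredients come from [8]: the steplength formula, the identity (3.2) below, and the plan of charging each step a fixed amount of an integral. We derive the two formulas afresh. Counting pieces by integrating the reciprocal of a Lipschitz length scale is familiar from mesh generation [7], and the inequality for $G$ has the form of one-dimensional self-concordance [4].

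Sections 2 and 3 contain the complete proof of (1.2). Section 4 is not needed for it.

## 2. The algorithm and its steplength

**Algorithm 1** ([8]). Fix $0<\alpha_0<1$ and let $r_0:=R$. Given the central point at $r_k$, form the tangents

$$s_k(r):=s(r_k)+(r-r_k)\dot s(r_k),\qquad \mu_k(r):=\mu(r_k)+(r-r_k)\dot\mu(r_k).$$

Let $r_{k+1}$ be the largest $r\in(0,r_k)$ with

$$\left\|\frac{s_k(r)\circ\mu_k(r)}{r}-e\right\|=\alpha_0, \tag{2.1}$$

and recenter to the central point at $r_{k+1}$. If (2.1) has no solution, put $r_{k+1}:=0$ and stop.

For $0<\delta<R$, the number $N(R,\delta)$ is the least $k$ with $r_k\le\delta$.

Since $\alpha_0<1$, no component of $s_k(r)\circ\mu_k(r)$ vanishes for $r_{k+1}\le r\le r_k$, $r>0$. The predicted points are therefore strictly feasible. Recentering is done by Newton's method, whose quadratic convergence from such points is due to Roos and Vial [6]. This affects the cost of a step but not the number of steps. As in [8], we regard recentering as exact; Proposition 2 removes this idealization.

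From now on we use the parameter $t:=\log r$, and primes denote derivatives with respect to $t$. Then

$$s'=s\circ\sigma,\qquad \mu'=\mu\circ\tau,\qquad \sigma+\tau=e, \tag{2.2}$$

where the last equation is the logarithmic derivative of $s\circ\mu=re$. Also $f\,\mathrm dr=\kappa\,\mathrm dt$. We write $t_k:=\log r_k$ and $h_k:=t_k-t_{k+1}$.

**Lemma 1.** *If $r_{k+1}>0$, then*

$$4\kappa(t_k)^2\sinh^2(h_k/2)=\alpha_0, \tag{2.3}$$

*and consequently $h_k\,G(t_k)\ge\sqrt{\alpha_0}$.*

**Proof.** Let $\lambda:=1-r/r_k$, and evaluate $\sigma,\tau,\varphi,\kappa,G$ at $t_k$. By (2.2),

$$s_k(r)\circ\mu_k(r)=r_k(e-\lambda\sigma)\circ(e-\lambda\tau)=re+r_k\lambda^2\varphi .$$

With $h:=\log(r_k/r)$ we have $r_k\lambda^2/r=4\sinh^2(h/2)$. Hence (2.1) is (2.3). Writing $S:=\sinh^2(h_k/2)$, we get

$$h_k^2G^2\ \ge\ 4G^2\tanh^2(h_k/2)=\frac{(1+4\kappa^2)S}{1+S}=\frac{S+\alpha_0}{S+1}\ \ge\ \alpha_0. \qquad\square \tag{2.4}$$

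The computation also shows that (2.1) has no solution only if $\varphi(t_k)=0$. In that case the tangent is itself the central path.

## 3. Estimation of the number of steps by the curvature integral

Since $\varphi$ is smooth, $G=(\frac14+\|\varphi\|)^{1/2}$ is locally Lipschitz. Inequalities for its derivative are understood almost everywhere.

**Lemma 2.** *We have $|G'|\le\kappa^2\le G^2$. In particular, $1/G$ is 1-Lipschitz in $t$.*

**Proof.** From $\sigma+\tau=e$ we obtain

$$\varphi'=(\tau-\sigma)\circ\sigma',\qquad (\tau_i-\sigma_i)^2=1-4\varphi_i\le4G^2 .$$

Thus $2G|G'|=\big|\|\varphi\|'\big|\le\|\varphi'\|\le2G\|\sigma'\|$, that is,

$$|G'|\le\|\sigma'\|. \tag{3.1}$$

Differentiating (2.2), and using $\sigma-\sigma^2=\tau-\tau^2=\varphi$, gives

$$s''-s'=s\circ(\sigma'-\varphi),\qquad \mu''-\mu'=-\mu\circ(\sigma'+\varphi).$$

By the linear equations in (1.1), the first vector lies in the range of $A^{\mathrm T}$ and the second in the kernel of $A$. Their inner product, which equals $r(\|\varphi\|^2-\|\sigma'\|^2)$, is therefore zero. Hence

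$$\|\sigma'\|=\|\varphi\|=\kappa^2. \tag{3.2}$$

Together with (3.1) this gives $|G'|\le\kappa^2\le G^2$, and so $|(1/G)'|\le1$. $\square$

**Theorem 1.** *Let $(\mathscr P)$ and $(\mathscr D)$ be strictly feasible, $0<\alpha_0<1$ and $0<\delta<R$. Then the number of steps of Algorithm 1 satisfies*

$$N(R,\delta)\le\left\lceil\frac1{\log(1+\sqrt{\alpha_0})}\left(\int_\delta^R f(r)\,\mathrm dr+\frac12\log\frac R\delta\right)\right\rceil. \tag{3.3}$$

**Proof.** Put $a:=\sqrt{\alpha_0}$ and consider a step with $r_{k+1}>0$. By Lemmas 2 and 1,

$$\frac1{G(t_k-u)}\le\frac1{G(t_k)}+u\le\frac{h_k}a+u\qquad(u\ge0).$$

Therefore

$$\int_{t_{k+1}}^{t_k}G\,\mathrm dt\ \ge\ \int_0^{h_k}\frac{\mathrm du}{h_k/a+u}=\log(1+a).$$

If $r_j>\delta$, we add these inequalities for $k<j$ and use $0<G\le\kappa+\frac12$ to find

$$j\log(1+a)<\int_{\log\delta}^{\log R}G\,\mathrm dt\le\int_\delta^R f(r)\,\mathrm dr+\frac12\log\frac R\delta .$$

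So $N$ is finite, and the choice $j=N-1$ gives (3.3). $\square$

If $\log(R/\delta)\ge\gamma_0$, the rounding is absorbed by adding $1/\gamma_0$ to $c_2$.

In [8, (3.9)] the integrand is also written through the second derivative of the path in the local Hessian norm. That form follows from the proof of Lemma 2. Indeed, $r^2\ddot s=s''-s'$ and $r^2\ddot\mu=\mu''-\mu'$, so

$$\|s^{-1}\circ\ddot s\|^2+\|\mu^{-1}\circ\ddot\mu\|^2=r^{-4}\left(\|\sigma'-\varphi\|^2+\|\sigma'+\varphi\|^2\right)=4f^4 .$$

## 4. Estimation from below and inexact recentering

After their Theorem 1, the authors of [8] quote from [10] a lower bound of the form $k_0\int f\,\mathrm dr-k_1\log(R/\delta)$. Lemma 2 yields it with $k_1=0$.

**Proposition 1.** *Under the assumptions of Theorem 1,*

$$\int_\delta^R f(r)\,\mathrm dr\le N(R,\delta)\,\log\frac{1+\sqrt{\alpha_0}}{1-\sqrt{\alpha_0}} .$$

**Proof.** Lemma 2 gives $|(\kappa^2)'|\le2G\kappa^2$. By Gronwall's inequality, $\kappa$ vanishes either everywhere or nowhere (this is [8, Proposition 2]). In the first case there is nothing to prove.

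In the second case, define $\omega(t)>0$ by $2\kappa\sinh\omega=1$. Then $2G=\coth\omega$, so $G'=-2\kappa^2\omega'$, and Lemma 2 gives $|\omega'|\le\frac12$.

Fix a step and put $\omega_k:=\omega(t_k)$ and $y:=h_k/2$. By (2.3), $\sinh y=\sqrt{\alpha_0}\sinh\omega_k$, and in particular $y<\omega_k$. Since $\omega(t_k-u)\ge\omega_k-u/2$, we obtain

$$\int_{t_{k+1}}^{t_k}\kappa\,\mathrm dt\le\int_{\omega_k-y}^{\omega_k}\frac{\mathrm dz}{\sinh z}\le\int_{\omega_k-y}^{\omega_k+y}\frac{\mathrm dz}{\sinh z}=\log\frac{\sinh\omega_k+\sinh y}{\sinh\omega_k-\sinh y}=\log\frac{1+\sqrt{\alpha_0}}{1-\sqrt{\alpha_0}} .$$

The first $N$ steps cover $[\delta,R]$, and summation completes the proof. $\square$

We finally allow the corrector to stop early.

**Algorithm 2.** Fix $0\le\beta<\alpha_0<1$. At $r_k$, let any strictly feasible pair $(\tilde s,\tilde\mu)$ be given such that $\tilde e:=\tilde s\circ\tilde\mu/r_k$ satisfies $\|\tilde e-e\|\le\beta$. Let $s_k(r),\mu_k(r)$ be the tangents at $r_k$ to the weighted path defined by (1.1) with $w=r\tilde e$. Choose $r_{k+1}$ from (2.1) as before, and recenter to accuracy $\beta$.

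With $\beta=\frac14$ and $\alpha_0=\frac12$, this includes the method of Mizuno, Todd and Ye [2].

**Proposition 2.** *For strictly feasible $(\mathscr P)$ and $(\mathscr D)$, the bound (3.3) holds for Algorithm 2 with $\sqrt{\alpha_0}$ replaced by*

$$a:=\exp\left(-\frac{2\beta}{1-\beta}\right)\sqrt{\frac{\alpha_0-\beta}{1+\beta}} .$$

*Here $f$ is still the curvature of the central path.*

**Proof.** By the proof of Theorem 1, it suffices to show that $h_kG(t_k)\ge a$ whenever $r_{k+1}>0$.

For any $w>0$, let $\sigma,\tau$ be the logarithmic derivatives of the solution $s,\mu$ of (1.1) along the ray through $w$, and define $\varphi,\kappa,G$ from them as before. Then

$$\sigma+\tau=e,\qquad s\circ\sigma\in\operatorname{range}A^{\mathrm T},\qquad \mu\circ\tau\in\ker A. \tag{4.1}$$

A tilde marks the values at $w=r_k\tilde e$. The computation of Lemma 1 now gives

$$s_k(r)\circ\mu_k(r)/r=\tilde e\circ\left(e+4\sinh^2(h/2)\,\tilde\varphi\right).$$

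Hence (2.1) implies $\alpha_0\le\beta+4(1+\beta)\tilde\kappa^2\sinh^2(h_k/2)$. As in (2.4), it follows that

$$h_k\tilde G\ge\sqrt{(\alpha_0-\beta)/(1+\beta)}. \tag{4.2}$$

To compare $\tilde G$ with $G(t_k)$, put $v:=\tilde e-e$ and move along $w=r_k(e+\theta v)$, $0\le\theta\le1$. Primes now denote derivatives with respect to $\theta$. Inequality (3.1) remains valid, because its proof used only $\sigma+\tau=e$.

For the norm $\|z\|_\theta^2:=\sum_i(1+\theta v_i)z_i^2$, the subspaces

$$U:=s^{-1}\circ\operatorname{range}A^{\mathrm T},\qquad V:=\mu^{-1}\circ\ker A$$

are orthogonal complements. The vectors $p:=s^{-1}\circ s'\in U$ and $q:=\mu^{-1}\circ\mu'\in V$ have sum $v\circ(e+\theta v)^{-1}$. Thus

$$\|p\|_\theta^2+\|q\|_\theta^2\le\beta^2/(1-\beta).$$

Differentiating (4.1) shows that $\sigma'+p\circ\sigma\in U$ and $\sigma'-q\circ\tau\in V$. So $\sigma'$ has the same $V$-component as $-p\circ\sigma$ and the same $U$-component as $q\circ\tau$. Since $|\tau_i-\sigma_i|\le2G$, we have $|\sigma_i|,|\tau_i|\le\frac12+G\le2G$. Therefore

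$$(1-\beta)\|\sigma'\|^2\le\|\sigma'\|_\theta^2\le\|p\circ\sigma\|_\theta^2+\|q\circ\tau\|_\theta^2\le\frac{4G^2\beta^2}{1-\beta}.$$

By (3.1), $|(\log G)'|\le2\beta/(1-\beta)$. Hence $\tilde G\le\exp(2\beta/(1-\beta))\,G(t_k)$, and (4.2) gives $h_kG(t_k)\ge a$. $\square$

## References

[1] N. Megiddo, "Pathways to the optimal set in linear programming," in: N. Megiddo, ed., *Progress in Mathematical Programming* (Springer, New York, 1989) pp. 131–158.

[2] S. Mizuno, M.J. Todd and Y. Ye, "On adaptive-step primal-dual interior-point algorithms for linear programming," *Mathematics of Operations Research* 18 (1993) 964–981.

[3] R.D.C. Monteiro and T. Tsuchiya, "A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms," *Mathematical Programming* 115 (2008) 105–149.

[4] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM, Philadelphia, 1994).

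[5] A. Ohara and T. Tsuchiya, "An information geometric approach to polynomial-time interior-point algorithms: complexity bound via curvature integral," Preprint, Optimization Online (2007, revised 2009).

[6] C. Roos and J.-Ph. Vial, "A polynomial method of approximate centers for linear programming," *Mathematical Programming* 54 (1992) 295–305.

[7] J. Ruppert, "A Delaunay refinement algorithm for quality 2-dimensional mesh generation," *Journal of Algorithms* 18 (1995) 548–585.

[8] G. Sonnevend, J. Stoer and G. Zhao, "On the complexity of following the central path of linear programs by linear extrapolation II," *Mathematical Programming* 52 (1991) 527–553.

[9] G. Zhao, "On the relationship between the curvature integral and the complexity of path-following methods in linear programming," *SIAM Journal on Optimization* 6 (1996) 57–73.

[10] G. Zhao and J. Stoer, "Estimating the complexity of a class of path-following methods for solving linear programs by curvature integrals," *Applied Mathematics and Optimization* 27 (1993) 85–103.

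[11] G. Zhao and J. Zhu, "The curvature integral and the complexity of linear complementarity problems," *Mathematical Programming* 70 (1995) 107–122.
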